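# Jointly Sharp and Efficient Off-Policy Learning with Multiple Treatments under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy learning with $K$ treatments under the marginal sensitivity model. Hess et al. (2026) estimate a worst-case policy value that adds up the worst cases of the individual treatments. For $K\ge3$, a single confounder usually cannot produce these worst cases together. We give three results. (1) We determine the exact worst-case value for every $K$. With three treatments and continuous outcomes, it is strictly below the earlier bound for every policy that randomizes. (2) We derive its efficient influence function and a semi-parametrically efficient estimator. This requires the propensity score to avoid an explicit null set, and we show that such a restriction is necessary. (3) We prove learning guarantees that account for nuisance estimation. All three results extend to policy improvement.

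## 1 Introduction

Treatment policies are often learned from records that omit some of the reasons why treatments were given. The marginal sensitivity model (MSM) of Tan (2006) limits how much such reasons can change the odds of treatment. One then looks for the policy with the best worst-case value.

Hess et al. (2026) approach this task with a closed-form bound and a one-step estimator of it (their Theorem 4.3). Their bound treats each treatment arm separately. It is always valid, and it is sharp for two arms and for deterministic policies. In general, however, it is not sharp, because the true propensities of all arms must sum to one. Minimizing it can select a suboptimal policy even with unlimited data.

In this paper, we estimate the sharp bound itself. That bound is the value of a convex program whose constraint matrix depends on the unknown propensity score. The program loses strict concavity when the probability of an action tends to zero, and its solutions need not be unique. We handle this by moving solutions between nearby programs with a small *relative* change in every coordinate.

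Our **contributions** are: (i) a primal and a dual formula for the sharp bound; (ii) an efficient estimator, with a bias bound that is uniform over all policies (Theorem 4.4, our main result); and (iii) guarantees for policy learning and policy improvement with respect to the sharp bound.

## 2 Related work

| | Treatments | Bound | Estimator |
|---|---|---|---|
| Dorn et al. (2025) | two | sharp | efficient |
| Bruns-Smith & Zhou (2023) | any number | arm-wise | orthogonal regression |
| Hess et al. (2026) | any number | arm-wise | one-step |
| This paper | any number | sharp | efficient |

**Off-policy learning under unobserved confounding:** Kallus & Zhou (2021) learn minimax policies under the MSM from weighted outcomes. Bruns-Smith & Zhou (2023) treat sequential decisions. They already point out that arm-wise bounds are a relaxation when there are more than two actions, and they work with that relaxation.

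**Causal sensitivity analysis:** Sharp bounds for one potential outcome are due to Dorn & Guo (2023) and, for general treatments, Frauen et al. (2023). Dorn & Guo also prove that the bounds of two arms are attained together. Dorn et al. (2025) estimate them efficiently, so the binary case of our theorem is essentially theirs. Qi & Xiong (2026) find a different failure of joint attainment, for a binary treatment observed in several environments.

**Bounds defined by conditional programs:** Estimating bounds through dual solutions follows Ji et al. (2023). Ben-Michael (2025) debiases conditional linear programs using primal and dual solutions, with finitely many variables and a known constraint matrix. Semenova et al. (2026) obtain efficient bounds for principal strata.

**Research gap:** We know of no earlier formula, influence function or efficient estimator for the sharp MSM value of a general policy with three or more treatments.

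## 3 Problem setup

**Data:** We observe $n$ i.i.d. copies of $(X,A,Y)\sim P$, with $A\in\{1,\dots,K\}$ and $\mathbb E|Y|<\infty$. Small outcomes are preferred. The law $P_x$ of $(A,Y)$ given $X=x$ consists of a propensity vector $e(x)$ and outcome laws $F_{x,a}$. We assume $e_a(x)\ge\kappa>0$, and write $M=(e,F)$ for a generic law of this kind.

**Unobserved confounding:** Fix $\Gamma>1$ and put

$$\ell(p)=\frac{p}{p+\Gamma(1-p)},\qquad u(p)=\frac{\Gamma p}{\Gamma p+1-p},\qquad \ell_a=\ell(e_a),\quad u_a=u(e_a).$$

The propensity vectors whose odds in every arm are within a factor $\Gamma$ of the nominal odds form the polytope

$$\Theta(e)=\Big\{p:\ \ell_a\le p_a\le u_a\text{ for all }a,\ \ \sum_a p_a=1\Big\}.\tag{1}$$

The MSM $\mathcal P(\Gamma)$ contains the laws of $(X,U,A,Y[1],\dots,Y[K])$ such that $(X,A,Y[A])\sim P$, each $Y[a]$ is independent of $A$ given $(X,U)$, and the true propensity vector $e(X,U)$ lies in $\Theta(e(X))$. As in Hess et al., the same $U$ serves all arms.

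**Objective:** For measurable weights $w(x)\in[-1,1]^K$, define

$$\Psi(w)=\sup_{\mathcal P(\Gamma)}\ \mathbb E\sum_a w_a(X)Y[a].\tag{2}$$

A policy $\pi(x)$ is a probability vector, with value $V(\pi)=\mathbb E\sum_a\pi_a(X)Y[a]$. Its sharp upper bound is $\Psi(\pi)$, which we want to estimate and minimize. Its sharp lower bound is $-\Psi(-\pi)$.

## 4 Sharp bounds and efficient estimation

We compute the bound in Section 4.1 and estimate it in Section 4.2. Sections 4.3 and 4.4 treat policy learning and policy improvement.

### 4.1 Sharp bounds for the value function

A *type* $k$ selects one free arm and assigns either $\ell_a$ or $u_a$ to every other arm $a$. The free arm receives one minus the sum of the others. Call the resulting vector $v^k=v^k(e)$. The type is *admissible* if $v^k\in\Theta(e)$. A vertex of $\Theta(e)$ has at most one coordinate strictly between its limits, so $\Theta(e)$ is the convex hull of the admissible $v^k$.

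An *allocation* $\gamma$ is a joint law of an admissible type $U$ and $(A,Y)\sim M$ such that

$$\gamma(U=k,A=a)=\nu_kv_a^k,\qquad\text{where }\nu_k=\gamma(U=k).$$

A *transfer* is an array $t=(t_{ka})$ with $\sum_at_{ka}=0$ for every admissible $k$. It defines

$$\phi_a(z)=\max_{k\text{ admissible}}\frac{z-t_{ka}}{v^k_a}.$$

**Proposition 4.1.** *For $w\in[-1,1]^K$, both of the following optima are attained, and they agree:*

$$S(w,M):=\max_\gamma\ \mathbb E_\gamma\Big[\frac{w_AY}{v^U_A}\Big]=\min_t\ \mathbb E_M[\phi_A(w_AY)].\tag{3}$$

*Moreover, $\Psi(w)=\mathbb E[S(w(X),P_X)]$, and the supremum in (2) is attained.*

*Proof.* See Supplement A.1.

For comparison, let $\zeta_a$ be the $\Gamma/(1+\Gamma)$-quantile of $w_aY$ in arm $a$. Adding the sharp bounds of the separate arms, in the form given by Dorn et al. (2025), yields

$$\bar S(w,M)=\sum_a\Big\{\zeta_a+e_a\int\Big[\frac{(w_ay-\zeta_a)_+}{\ell_a}-\frac{(\zeta_a-w_ay)_+}{u_a}\Big]dF_a(y)\Big\}.\tag{4}$$

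The bound of Hess et al. is $\mathbb E[\bar S(\pi(X),P_X)]$. Let $S^0=\sum_aw_a\int y\,dF_a$ be the value without confounding.

**Proposition 4.2.** *We always have $(S^0+\bar S)/2\le S\le\bar S$. If the $F_a$ are continuous, then $S<\bar S$ in each of these cases:*

1. *$K=3$ and at least two weights are nonzero;*
2. *$K\ge4$, all weights are nonzero, and $e$ lies outside a Lebesgue-null set depending only on $K$ and $\Gamma$.*

*Proof.* See Supplement A.2.

Thus the sharpness claim in Proposition 4.1 of Hess et al. fails for $K\ge3$.

### 4.2 Semi-parametrically efficient estimator

Given an optimal pair $(\gamma,t)$ in (3), define the *score*

$$\varphi(a,y)=\phi_a(w_ay)+D_a-\sum_be_bD_b,\qquad D_b=-\mathbb E_\gamma\Big[\phi_A(w_AY)\,\frac{\partial\log v^U_A(e)}{\partial e_b}\Big].\tag{5}$$

The vector $D$ accounts for the dependence of the polytope on $e$. We also write $\varphi$ for the score at $(w(X),P_X)$ evaluated at $(A,Y)$. Optimal pairs are always chosen measurably.

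**Algorithm 1.**

1. Split the sample into a fixed number of folds of equal size.
2. For each fold, estimate $\hat P_x=(\hat e(x),\hat F_x)$ from the other folds.
3. For each observation $i$, solve (3) at $(w(X_i),\hat P_{X_i})$ and evaluate the resulting score $\hat\varphi$ at $(A_i,Y_i)$.
4. Return the average $\hat\Psi(w)$ of these scores.

If the $\hat F_{x,a}$ have finite support, step 3 is a linear program.

**Assumption 4.3.** $\mathbb EY^2<\infty$, and for some $B$ every $F=F_{x,a}$ has a density $f$ with

$$\int|y|\,dF\le B,\qquad F(y)^2(1-F(y))^2\le Bf(y),\qquad y^2f(y)\le B.\tag{6}$$

The estimates satisfy $\hat e_a(x)\ge\kappa$ and $\int|y|\,d\hat F_{x,a}\le B$.

This covers uniform laws, Gaussian laws and their finite mixtures, and Student laws with finite variance, with parameters in compact sets. Below, $C$ denotes constants depending only on $K,\Gamma,\kappa,B$.

**Outcome error:** For $s\in[0,1]$, let

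$$T_F(s)=\int_{1-s}^1F^{-1}(r)\,dr,\qquad \mathcal E_F(z,s)=zs+\int(y-z)_+\,dF(y)-T_F(s).$$

We have $\mathcal E_F\ge0$, with equality exactly when $F((z,\infty))\le s\le F([z,\infty))$ (Rockafellar & Uryasev, 2002). So $\mathcal E_F$ is the excess loss of quantile regression. With $W_1$ the Wasserstein distance, put

$$\Delta(F,\hat F)^2=W_1(F,\hat F)^2+\sup\{\mathcal E_F(z,s):\mathcal E_{\hat F}(z,s)=0\},$$

and let $\Delta(x)=\max_a\Delta(F_{x,a},\hat F_{x,a})$. For bounded densities, $\Delta$ is at most a constant times the uniform error of the quantile function.

**Propensity error:** Let $\delta(x)=\max_a|\hat e_a(x)-e_a(x)|$. We also need a relative error. Put $v^0(e)=e$. Let $N(e)$ be the matrix with a column for $0$ and for each type, a row for each arm $a$ and set $I$ of columns, and entries

$$N(e)_{(a,I),k}=v_a^k(e)\,\mathbf 1\{k\in I\}.$$

Let $\mathcal Q$ consist of all minors of $N$ and all differences $v_a^k-v_a^{k'}$ between types, omitting those that vanish identically on the simplex. These are finitely many known rational functions. The union $\mathcal W$ of their zero sets in the open simplex is relatively closed and Lebesgue-null.

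Write $x\approx_\epsilon y$ if $x=\theta y$ for some $\theta>0$ with $|\log\theta|\le\epsilon$. Define

$$d(e,e')=\inf\{\epsilon\ge0:\ q(e')\approx_\epsilon q(e)\text{ for all }q\in\mathcal Q\}\in[0,\infty].$$

This distance satisfies the triangle inequality. Near any $e\notin\mathcal W$, it is comparable to $\|e-e'\|_\infty$. Finally, with the estimates held fixed, set

$$\mathrm{Rem}=\mathbb E\big[\Delta(X)^2+\min\{\delta(X),\,d(e(X),\hat e(X))^2\}\big].\tag{7}$$

**Theorem 4.4.** *Let $K\ge2$ and let Assumption 4.3 hold.*

*(i) With the estimates held fixed, $|\mathbb E\hat\varphi-\Psi(w)|\le C\,\mathrm{Rem}$ for all $w$.*

*Suppose further that $P(e(X)\in\mathcal W)=0$. This is automatic if $K=2$ or if $e(X)$ has a density on the simplex. Then the following hold for each $w$.*

*(ii) The score $\varphi$ is almost surely the same for all optimal pairs, and $\varphi-\Psi(w)$ is the efficient influence function of $\Psi(w)$ in the nonparametric model.*

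*(iii) If $\mathrm{Rem}=o_P(n^{-1/2})$ in each fold, then*

$$\sqrt n\,\big(\hat\Psi(w)-\Psi(w)\big)\rightsquigarrow \mathrm N(0,\operatorname{Var}\varphi).$$

*The estimator is regular and **semi-parametrically efficient**, and the sample variance of the scores is consistent.*

*(iv) The condition in (iii) holds if $\|\Delta\|_{L^2}=o_P(n^{-1/4})$ and one of the following is true:*

- *(a) $e(X)$ stays a positive distance from $\mathcal W$, or $K=2$, and $\|\delta\|_{L^2}=o_P(n^{-1/4})$;*
- *(b) $e(X)$ has a bounded density and $\|\delta\|_{L^\infty}=o_P(n^{-1/3})$;*
- *(c) $\|\delta\|_{L^2}=O_P(n^{-1/2})$.*

*Proof.* See Supplements A.3–A.5.

The theorem needs neither unique solutions of (3) nor weights bounded away from zero. Condition (6) is stronger than the local density condition of Hess et al. We use it because the optimal thresholds no longer sit at one known quantile level.

*Remark.* The estimator printed in Theorem 4.3 of Hess et al. also needs a sign change to be efficient for the arm-wise bound. Hold the other nuisances at their true values. The contribution of arm $a$ to its conditional mean then has derivative $2\pi_a(c^--c^+)\zeta f(\zeta)$ at the true quantile $\zeta$, where $c^-=e_a/u_a$ and $c^+=e_a/\ell_a$. Reversing the sign of the quantile correction removes this first-order bias.

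For three arms, an exceptional set is unavoidable.

**Proposition 4.5.** *Let $K=3$, with no covariates, $e=\pi=(1/3,1/3,1/3)$, and a common outcome law satisfying Assumption 4.3. Then $\Psi(\pi)$ is not pathwise differentiable at $P$.*

*Proof.* See Supplement A.6.

### 4.3 Learning guarantees

The generalization bound of Hess et al. is proved with the true nuisance functions in place of their estimates. Theorem 4.4(i) lets us include the estimation error.

**Theorem 4.6.** *Let Assumption 4.3 hold and $|Y|\le B$. Let $\Pi_\eta$ be a finite subset of a policy class $\Pi$ that approximates every member within $\eta$ in the distance $\mathbb E\|\pi(X)-\pi'(X)\|_1$. Compute $\hat\Psi$ on $n$ observations independent of $\Pi_\eta$ and of the nuisance estimates. With probability at least $1-\alpha$,*

$$\max_{\pi\in\Pi_\eta}|\hat\Psi(\pi)-\Psi(\pi)|\le b_n:=C\Big(\sqrt{\frac{\log(2|\Pi_\eta|/\alpha)}{n}}+\mathrm{Rem}\Big).$$

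*On this event, a minimizer $\hat\pi$ of $\hat\Psi$ over $\Pi_\eta$ satisfies, for every law in $\mathcal P(\Gamma)$,*

$$V(\hat\pi)\le\Psi(\hat\pi)\le\inf_{\pi\in\Pi}\Psi(\pi)+2b_n+B\eta.$$

*Proof.* See Supplement A.7.

For a class that is Lipschitz in $p$ bounded parameters, $\eta=1/n$ gives an excess worst-case value of order $\sqrt{p\log n/n}+\mathrm{Rem}$.

### 4.4 Extension to policy improvement

Signed weights cover comparisons with a baseline policy $\pi_0$.

**Corollary 4.7.** *The sharp upper bound on the regret $V(\pi)-V(\pi_0)$ is $\Psi(\pi-\pi_0)$. Under the conditions of Theorem 4.4(iii), $\hat\Psi(\pi-\pi_0)$ estimates it efficiently. Under those of Theorem 4.6, with probability at least $1-\alpha$, every $\pi\in\Pi_\eta$ with $\hat\Psi(\pi-\pi_0)<-b_n$ improves on $\pi_0$ under every law in $\mathcal P(\Gamma)$.*

*Proof.* See Supplement A.7.

This bound is zero at $\pi=\pi_0$. The regret bound of Hess et al. equals the full width of the arm-wise interval for $V(\pi_0)$ there.

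## 5 Worked example

Take three arms, no covariates, $e_a=1/3$, and Bernoulli outcomes with mean $\tau=1/(1+\Gamma)$ in every arm. The admissible vectors are the six permutations of $(\ell,m,u)$, where

$$\ell=\frac1{1+2\Gamma}<m=\frac{3\Gamma}{(1+2\Gamma)(2+\Gamma)}<u=\frac{\Gamma}{2+\Gamma}.$$

For the uniform policy, the objective (11) below is concave and symmetric, so equal type weights are optimal. In each arm, the event $Y=1$ has mass $\tau/3$. It fills level $\ell$, which has mass $\ell/3$, and the rest goes to level $m$. Hence

$$S=\frac13+\frac{\tau-\ell}{3m}=\tau+\frac49\cdot\frac{\Gamma-1}{\Gamma+1},\qquad \bar S=\frac{\tau}{3\ell}=\tau+\frac23\cdot\frac{\Gamma-1}{\Gamma+1}.$$

The arm-wise bound overstates the effect of confounding by 50% for every $\Gamma>1$.

Now add a small $h>0$ to the outcomes of arms 2 and 3. The arm-wise bound is then minimized only by always choosing arm 1, whose true worst-case value is $\bar S$. The uniform policy is better by $\frac{2(\Gamma-1)}{9(\Gamma+1)}-\frac{2h}3$.

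**Conclusion:** The sharp MSM bound can be estimated efficiently for any fixed number of treatments, and using it can change the optimal policy. The program has up to $K2^{K-1}$ types, so it suits small $K$. We do not claim that $\mathcal W$ is the smallest exceptional set or that the rate $n^{-1/3}$ is necessary.

## A Proofs

### A.1 Sharp bound (Proposition 4.1)

We work conditionally on $X=x$.

**Upper bounds.** Call functions $(\psi_a)$ of at most linear growth *dominating for $e$* if

$$\sum_ap_a\psi_a(z_a)\ge\sum_az_a\qquad\text{for all }p\in\Theta(e),\ z\in\mathbb R^K.$$

Under a law in the MSM, substitute $p=e(x,U)$ and $z_a=w_aY[a]$. Conditional independence gives

$$\mathbb E\sum_aw_aY[a]\le\mathbb E_M\psi_A(w_AY).\tag{8}$$

The functions $\phi_a$ of any transfer are dominating. To see this, sum $v^k_a\phi_a(z_a)\ge z_a-t_{ka}$ over $a$, and take convex combinations over $k$.

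**Allocations give causal models.** Given $\gamma$, draw $U\sim\nu$. Given $U=k$, independently draw $A\sim v^k$ and, for each $a$, draw $Y[a]$ from the law of $Y$ under $\gamma(\cdot\mid U=k,A=a)$. This model satisfies the MSM and reproduces $M$. Its objective is $\mathbb E_\gamma[w_AY/v_A^U]$.

**Duality.** Consider $\mathbb E[(w_AY-t_{UA})/v_A^U]$ as a function of a transfer and of an arbitrary kernel from $(A,Y)$ to admissible types. The kernels form a convex, weak-* compact set in a finite power of $L^\infty(M)$. The function is affine and continuous in each argument, so Sion's (1958) theorem exchanges the maximum and the infimum.

For fixed $t$, the maximum is $\mathbb E_M\phi_A(w_AY)$. For a fixed kernel, the infimum is $-\infty$ unless $\gamma(U=k,A=a)/v_a^k$ is independent of $a$. That is the allocation condition, and under it the transfer term has mean zero. This proves equality in (3) and attainment of the maximum.

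**Bounded transfers.** Suppose $t$ does at least as well as $t=0$. The $\phi_a$ are $C$-Lipschitz, so $\sum_ae_a\phi_a(0)\le C\,\mathbb E_M|Y|$. Domination gives $\sum_ap_a\phi_a(0)\ge0$ on $\Theta(e)$. This polytope contains $e\pm c(\mathbf 1_a-e)$ for some $c=c(\kappa,\Gamma)>0$, where $\mathbf 1_a$ is the $a$th unit vector. Therefore $|\phi_a(0)|\le C\,\mathbb E_M|Y|$.

Since $t_{ka}\ge-v_a^k\phi_a(0)$ and $\sum_at_{ka}=0$, the same bound holds for $|t_{ka}|$. Hence the minimum is attained. When $\mathbb E_M|Y|\le B$, every optimal pair satisfies

$$|t_{ka}|\le C,\qquad|\phi_a(w_ay)|+|\varphi(a,y)|\le C(1+|y|).\tag{9}$$

Equality of the two optima also gives

$$\phi_A(w_AY)=(w_AY-t_{UA})/v_A^U\qquad\gamma\text{-almost surely}.\tag{10}$$

**Reduction to type weights.** Let $r_{a1}<\dots<r_{aJ}$ be the distinct admissible values of $v_a^k$, where $J$ may depend on $a$. Define

$$I_{aj}=\{k\text{ admissible}:v_a^k\le r_{aj}\},\qquad c_{aj}=\frac1{r_{aj}}-\frac1{r_{a,j+1}},\qquad m_{aj}(\nu)=\sum_{k\in I_{aj}}\nu_kv_a^k,$$

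with $c_{aJ}=1/r_{aJ}$. Then $1/v_a^k=\sum_jc_{aj}\mathbf 1\{k\in I_{aj}\}$.

Write $T_a$ and $\mathcal E_a$ for the functions of Section 4.2 applied to the law of $w_aY$ in arm $a$. We have

$$\mathbb E_\gamma[w_aY\mathbf 1\{A=a,U\in I_{aj}\}]\le e_aT_a(m_{aj}(\nu)/e_a).$$

Equality holds for all $j$ at once if larger values of $w_aY$ are assigned to types with smaller $v_a^k$. This can be done separately in each arm. Thus, with $\mathcal N(e)=\{\nu\ge0:\sum_k\nu_kv^k=e\}$,

$$S(w,M)=\max_{\nu\in\mathcal N(e)}H(\nu),\qquad H(\nu)=\sum_{a,j}c_{aj}\,e_aT_a\big(m_{aj}(\nu)/e_a\big).\tag{11}$$

Both $\nu$ and $t$ now range over compact finite-dimensional sets that depend measurably on $x$. Their objectives are continuous, and measurable in $x$. Measurable optimizers therefore exist (Aliprantis & Border, 2006, Theorem 18.19), and sorting gives a measurable $\gamma$. Integrating (8) and the attaining models over $x$ completes the proof. ∎

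### A.2 Comparison with the arm-wise bound (Proposition 4.2)

Every allocation has $\mathbb E_\gamma[\mathbf 1\{A=a\}/v_a^U]=1$. Its objective therefore equals

$$\sum_a\Big\{\zeta_a+\mathbb E_\gamma\Big[\mathbf 1\{A=a\}\frac{w_aY-\zeta_a}{v_a^U}\Big]\Big\}\le\bar S.$$

Equality requires that, on $A=a$, we have $v_a^U=\ell_a$ when $w_aY>\zeta_a$ and $v_a^U=u_a$ when $w_aY<\zeta_a$. A single arm can always meet this requirement: share $1-p_a$ among the other arms $b$ in proportion to $e_b$. The resulting vectors lie in $\Theta(e)$ because $e_a+e_b\le1$.

Suppose $S=\bar S$, the $F_a$ are continuous, and $\gamma$ is optimal. Every type of positive weight occurs in every arm. So if $w_a\ne0$, all these types have $v_a^k\in\{\ell_a,u_a\}$, and

$$\nu\{k:v_a^k=\ell_a\}=\frac{e_a}{(1+\Gamma)\ell_a}=\frac{\Gamma-(\Gamma-1)e_a}{1+\Gamma}.$$

In case 1, say $w_1,w_2\ne0$. The two probabilities sum to more than one, so some admissible type has $v_1^k=\ell_1$ and $v_2^k=\ell_2$. But $\ell$ is strictly convex and $\ell(0)=0$. Hence $v_3^k>1-\ell(e_1+e_2)=u_3$, a contradiction.

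In case 2, some choice of $\ell_a$ or $u_a$ in every arm must sum to one. Two arms use the same strictly convex or strictly concave function, so moving mass between them changes this sum. Each of the $2^K$ choices thus gives a nontrivial rational equation in $e$, whose solution set is null.

For the lower bound, we borrow the unary encoding of Wang et al. (2017). Put $\tau=1/(1+\Gamma)$ and draw $A\sim e$. Given $A$, draw independent bits $U_a$, with mean $\tau$ if $a=A$ and mean $1/2$ otherwise. Given $U$, and independently of $A$, draw $Y[a]$ from the $\tau$-fraction of $F_a$ with largest $w_ay$ if $U_a=1$, and from the remainder otherwise.

This model reproduces $M$. The likelihood of $U$ given $A=a$ is $2^{1-K}\tau\Gamma^{1-U_a}$, so the MSM holds by Bayes' rule. The quantity $\mathbb E[w_aY[a]]$ is affine in $P(U_a=1\mid A\ne a)$. At $\tau$ and $1-\tau$ it equals the $a$th term of $S^0$ and $\bar S$, respectively. Our model uses the midpoint. ∎

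### A.3 Two perturbation lemmas

**Lemma A.1.** *Let $F$ satisfy (6) and let $\epsilon\le1/4$. Suppose*

$$|z'-z|\le\epsilon|z|,\qquad|s'-s|\le\epsilon\min(s,1-s),\qquad|dF'/dF-1|\le\epsilon.$$

*Then each of $\mathcal E_F(z',s)$, $\mathcal E_F(z,s')$ and $\mathcal E_{F'}(z,s)$ is at most $2\mathcal E_F(z,s)+C\epsilon^2$.*

*Proof.* A nonnegative function $g$ satisfies $g(h)\le2g(0)+[g(h)+g(-h)-2g(0)]$. It therefore suffices to bound three second differences. The first two bounds hold even for $\epsilon\le1/2$.

In $z\neq0$, the second derivative is $f$, which is at most $4B/z^2$ on the relevant interval. In $s\in(0,1)$, it is a derivative of $F^{-1}$, which by (6) is at most $16B/\min(s,1-s)^2$ on the relevant interval. Both second differences are at most $C\epsilon^2$. In the excluded cases the argument does not move.

For the third, put $F''=2F-F'$. Both $F'$ and $F''$ satisfy (6) with constant $11B$. The second difference is $2T_F(s)-T_{F'}(s)-T_{F''}(s)$, which vanishes for $s\in\{0,1\}$. Otherwise it equals $\mathcal E_{F'}(z_0,s)+\mathcal E_{F''}(z_0,s)$, where $z_0=F^{-1}(1-s)$.

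The number $s_1=1-F'(z_0)$ satisfies $\mathcal E_{F'}(z_0,s_1)=0$ and $|s-s_1|\le2\epsilon\min(s_1,1-s_1)$. The second case gives $\mathcal E_{F'}(z_0,s)\le C\epsilon^2$. The same argument applies to $F''$. ∎

An *elementary vector* of a subspace is a nonzero member with minimal support. Rockafellar (1969, Theorem 1) shows that every member $x$ is a sum of elementary vectors whose nonzero coordinates have the same signs as those of $x$. Such decompositions are standard in proximity arguments for separable programs (Hochbaum & Shanthikumar, 1990). We use one to change the constraint matrix.

**Lemma A.2.** *If $d(e,e')\le\epsilon$, then for every vector $x$ there is an $x'$ such that, in every coordinate,*

$$x'\approx_\epsilon x\qquad\text{and}\qquad N(e')x'\approx_\epsilon N(e)x.$$

*Proof.* The vector $(x,N(e)x)$ lies in the kernel of $G=[N(e),-\mathrm{Id}]$, which has full row rank. Each maximal minor of $G$ is, up to a fixed sign, either $1$ or a minor of $N(e)$. The corresponding minors of $G$ and $G'=[N(e'),-\mathrm{Id}]$ are thus related by $\approx_\epsilon$.

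Take an elementary vector of $\ker G$. Remove one column from its support, extend the rest to a basis, and restore that column. By Cramer's rule, the vector is a multiple of the vector of signed maximal minors of these columns. The same formula applied to $G'$ gives a member of $\ker G'$ that is $\approx_\epsilon$ to it in every coordinate.

Apply this to each term of Rockafellar's decomposition of $(x,N(e)x)$, and add. No cancellation occurs in any coordinate, so the relation is preserved. ∎

### A.4 The remainder bound

**Lemma A.3.** *Let $M=(e,F)$ and $\hat M=(\hat e,\hat F)$ satisfy the conditions on $P_x$ and $\hat P_x$ in Assumption 4.3. For every $w\in[-1,1]^K$ and every score $\hat\varphi$ at $(w,\hat M)$,*

$$|\mathbb E_M\hat\varphi-S(w,M)|\le C\big(\Delta^2+\min\{\delta,d(e,\hat e)^2\}\big).$$

*Proof.* Hats denote quantities at $\hat M$, including the chosen optimal pair. Put $\epsilon=d(e,\hat e)$ and $\omega=\Delta^2+\epsilon^2$. Since each $e_a$ belongs to $\mathcal Q$, we have $\delta\le\epsilon$. In Steps 1–4, assume that $\epsilon\le\epsilon_0$, a small absolute constant.

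**Step 1: move the estimated solution.** All differences $v_a^k-v_a^{k'}$ have the same signs at $e$ and $\hat e$. These include the differences from $\ell_a$ and $u_a$. So the admissible types and the sets $I_{aj}$ are the same, and $c_{aj}\approx_{3\epsilon}\hat c_{aj}$.

Apply Lemma A.2, from $\hat e$ to $e$, to the vector with entry $-1$ in column $0$, entries $\hat\nu$ on the admissible types, and zeros elsewhere. The rows in which $I$ contains all columns evaluate to zero, and they remain zero. After rescaling column $0$ to $-1$, we obtain

$$\nu\in\mathcal N(e),\qquad\nu_k\approx_{2\epsilon}\hat\nu_k.$$

Set $s_{aj}=m_{aj}(\nu)/e_a$ and $\hat s_{aj}=\hat m_{aj}(\hat\nu)/\hat e_a$. Summing over $I_{aj}$ and over its complement gives $s_{aj}\approx_{4\epsilon}\hat s_{aj}$ and $1-s_{aj}\approx_{4\epsilon}1-\hat s_{aj}$.

**Step 2: optimality conditions.** The function $\hat\phi_a$ is convex and piecewise linear. Its slopes are among the $1/\hat r_{aj}$, and both extreme slopes occur. Hence

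$$\hat\phi_a(z)=\lambda_a+\hat c_{aJ}z+\sum_{j<J}\hat c_{aj}(z-z_{aj})_+\tag{12}$$

for a constant $\lambda_a$ and finite knots $z_{a1}\ge\dots\ge z_{a,J-1}$. Its supporting line of slope $1/\hat v_a^k$ has intercept

$$\beta_{ka}=\lambda_a-\sum_{j<J:\,k\in I_{aj}}\hat c_{aj}z_{aj}.$$

The line $(z-\hat t_{ka})/\hat v_a^k$ lies below $\hat\phi_a$. By (10), it touches $\hat\phi_a$ if $\hat\nu_k>0$. Therefore

$$\hat v_a^k\beta_{ka}\ge-\hat t_{ka},\qquad\sum_a\hat v_a^k\beta_{ka}\ge0,\qquad\text{with equalities if }\hat\nu_k>0.\tag{13}$$

For any vector $\xi$ on the admissible types, exchanging sums gives

$$\sum_{a,\,j<J}\hat c_{aj}z_{aj}m_{aj}(\xi)-\sum_a\lambda_am_{aJ}(\xi)=-\sum_{k,a}\xi_kv_a^k\beta_{ka}.\tag{14}$$

The same identity holds with $\hat m,\hat v$ in place of $m,v$.

By (10), on $A=a$ we have $w_aY\ge z_{aj}$ if $U\in I_{aj}$ and $w_aY\le z_{aj}$ otherwise, $\hat\gamma$-almost surely. Thus $\hat\gamma$ is sorted and $\hat{\mathcal E}_a(z_{aj},\hat s_{aj})=0$. We claim that

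$$0\le\mathcal E_a(z,s_{aj})\le C\omega\qquad\text{whenever }z\approx_{4\epsilon}z_{aj}.\tag{15}$$

Suppose $w_a\ne0$. Scaling the outcome and threshold by $|w_a|\le1$ scales $\mathcal E$ by $|w_a|$, and reflecting them replaces $s$ by $1-s$. So $\mathcal E_a(z_{aj},\hat s_{aj})\le\Delta^2$. The law of $w_aY$ satisfies (6), and two applications of Lemma A.1 give (15).

If $w_a=0$, then $\mathcal E_a(z,s)=\hat{\mathcal E}_a(z,s)=sz_++(1-s)(-z)_+$. Relative changes of $z$, $s$ and $1-s$ preserve its zeros, so (15) holds again.

**Step 3: the moved solution is nearly optimal.** Let $\nu^*$ maximize $H$ on $\mathcal N(e)$, and put $\xi=\nu^*-\nu$. Extend $\xi$ by zeros and apply Lemma A.2, now from $e$ to $\hat e$. This gives $\hat\xi\approx_\epsilon\xi$ with $\hat m_{aj}(\hat\xi)\approx_\epsilon m_{aj}(\xi)$.

In particular, $\hat m_{aJ}(\hat\xi)=0$. If $\hat\nu_k=0$, then $\nu_k=0$ and so $\hat\xi_k\ge0$. Equations (13) and (14) yield

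$$\sum_{a,\,j<J}\hat c_{aj}z_{aj}\hat m_{aj}(\hat\xi)\le0.$$

Choose $z'_{aj}\approx_{4\epsilon}z_{aj}$ such that $c_{aj}z'_{aj}m_{aj}(\xi)=\hat c_{aj}z_{aj}\hat m_{aj}(\hat\xi)$. For any $z,s,s^*$, nonnegativity of $\mathcal E_a(z,s^*)$ says that

$$T_a(s^*)-T_a(s)\le\mathcal E_a(z,s)+z(s^*-s).$$

The terms with $j=J$ in (11) are constant on $\mathcal N(e)$. Applying this inequality to the other terms, and then (15), gives

$$0\le H(\nu^*)-H(\nu)\le\sum_{a,\,j<J}c_{aj}\big[e_a\mathcal E_a(z'_{aj},s_{aj})+z'_{aj}m_{aj}(\xi)\big]\le C\omega.$$

**Step 4: expand its value.** Write $H(\nu)=H_1+H_2$, where

$$H_1=\sum_{a,j}\hat c_{aj}e_aT_a(s_{aj}),\qquad H_2=\sum_{a,j}(c_{aj}-\hat c_{aj})e_aT_a(s_{aj}).$$

For $j<J$, (15) gives $T_a(s_{aj})=z_{aj}s_{aj}+\int(w_ay-z_{aj})_+dF_a+O(\omega)$. Abbreviate $\hat\phi=\hat\phi_A(w_AY)$. Then

$$\begin{aligned}
H_1&=\mathbb E_M\hat\phi-\sum_{k,a}\nu_kv_a^k\beta_{ka}+O(\omega)\\
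&=\mathbb E_M\hat\phi+\sum_{k,a}\nu_k\hat t_{ka}\frac{v_a^k-\hat v_a^k}{\hat v_a^k}+O(\omega)\\
&=\mathbb E_M\hat\phi+\mathbb E_{\hat\gamma}\Big[\hat t_{UA}\frac{v_A^U-\hat v_A^U}{(\hat v_A^U)^2}\Big]+O(\omega).
\end{aligned}$$

The first line uses (12) and (14). The second uses (13), the equal supports of $\nu$ and $\hat\nu$, and $\sum_a\hat t_{ka}=0$. The third replaces $\nu$ by $\hat\nu$, at a cost of $O(\epsilon\delta)$ by (9).

For $H_2$, note that $|c_{aj}-\hat c_{aj}|\le C\delta$, $|T_a|\le B$ and $|T_a-\hat T_a|\le\Delta$. Markov's inequality gives $|T_a'(s)|\le B/\min(s,1-s)$. By Step 1,

$$e_aT_a(s_{aj})=\hat e_a\hat T_a(\hat s_{aj})+O(\epsilon+\Delta).$$

Since $\hat\gamma$ is sorted, $\hat e_a\hat T_a(\hat s_{aj})=\mathbb E_{\hat\gamma}[w_aY\mathbf 1\{A=a,U\in I_{aj}\}]$. Hence

$$H_2=\mathbb E_{\hat\gamma}\Big[w_AY\Big(\frac1{v_A^U}-\frac1{\hat v_A^U}\Big)\Big]+O(\omega)=-\mathbb E_{\hat\gamma}\Big[w_AY\frac{v_A^U-\hat v_A^U}{(\hat v_A^U)^2}\Big]+O(\omega).$$

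Add the two expansions, use (10), and expand the smooth functions $v^k$ at $\hat e$:

$$H(\nu)=\mathbb E_M\hat\phi-\mathbb E_{\hat\gamma}\Big[\hat\phi\,\frac{v_A^U-\hat v_A^U}{\hat v_A^U}\Big]+O(\omega)=\mathbb E_M\hat\phi+\hat D\cdot(e-\hat e)+O(\omega).$$

The last expression is $\mathbb E_M\hat\varphi+O(\omega)$. Together with Step 3, this bounds the remainder by $C(\Delta^2+\epsilon^2)$ when $\epsilon\le\epsilon_0$.

**Step 5: a bound for arbitrary $\epsilon$.** Put $M^\circ=(\hat e,F)$. Steps 1–4 with $\epsilon=0$, and (9), give

$$|\mathbb E_{M^\circ}\hat\varphi-S(w,M^\circ)|\le C\Delta^2,\qquad|\mathbb E_M\hat\varphi-\mathbb E_{M^\circ}\hat\varphi|\le C\delta.$$

The gaps $u_a-e_a$ and $e_a-\ell_a$ are Lipschitz in $e$ and bounded away from zero. So for each $p\in\Theta(e)$, the point $\hat e+(1-C\delta)_+(p-e)$ lies in $\Theta(\hat e)$ and is within $O(\delta)$ of $p$.

Consequently, if $\phi^\circ$ is optimal at $M^\circ$, then $\phi_a^\circ+C\delta|\phi_a^\circ|$ is dominating for $e$ when $C$ is large enough. By (8) and (9), $S(w,M)\le S(w,M^\circ)+C\delta$. The reverse inequality follows by symmetry.

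The remainder is therefore always at most $C(\Delta^2+\delta)$. If $\epsilon>\epsilon_0$, then $\delta\le\epsilon_0^{-2}\min(\delta,\epsilon^2)$. The two bounds together prove the lemma. ∎

### A.5 Efficiency (Theorem 4.4)

Part (i) follows by integrating Lemma A.3 over $X$.

**Two preliminary facts.** Let $\mathcal C$ be a compact subset of the open simplex that is disjoint from $\mathcal W$. Each $\log|q|$, $q\in\mathcal Q$, is smooth near $\mathcal C$. So there is $L\ge1$ such that $d(e,e')\le L\|e-e'\|_\infty$ whenever $e\in\mathcal C$ and $\|e-e'\|_\infty\le1/L$. In particular,

$$\min\{\delta,d(e,\hat e)^2\}\le L^2\delta^2\qquad\text{for }e\in\mathcal C.\tag{16}$$

Since $P(e(X)\in\mathcal W)=0$, we can choose $\mathcal C$ to make $P(e(X)\notin\mathcal C)$ arbitrarily small.

Next, let $M'=(e',F')$ satisfy $|dM'/dM-1|\le h$ for a small $h$. Then $\|e'-e\|_\infty\le h$ and $|dF_a'/dF_a-1|\le3h$. So $M'$ satisfies the assumptions with constants $\kappa/2$ and $11B$, and $W_1(F_a',F_a)\le3Bh$. Lemma A.1 gives, for every integrable law $G$,

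$$\Delta(F_a',G)\le C\big(\Delta(F_a,G)+h\big).\tag{17}$$

**Uniqueness and continuity of the score.** Fix $M$ with $e\in\mathcal C$, and take any scores $\varphi$ at $M$ and $\hat\varphi$ at $\hat M$. Let $h>\delta+\Delta$ be small relative to $1/L$. Put

$$g=\operatorname{sign}(\hat\varphi-\varphi),\qquad dM'=\big(1+h(g-\mathbb E_Mg)\big)\,dM.$$

Apply Lemma A.3 with true law $M$ or $M'$ and estimate $M$ or $\hat M$. By (17) and the triangle inequality for $d$, all four remainders are $O(L^2h^2)$. The values of $S$ cancel when we subtract, so

$$h\,\mathbb E_M|\hat\varphi-\varphi|=\mathbb E_{M'}(\hat\varphi-\varphi)-(1-h\mathbb E_Mg)\,\mathbb E_M(\hat\varphi-\varphi)\le CL^2h^2.$$

Letting $h\downarrow\delta+\Delta$ shows that, for sufficiently small $\delta+\Delta$,

$$\mathbb E_M|\hat\varphi-\varphi|\le CL^2(\delta+\Delta).\tag{18}$$

The choice $\hat M=M$ proves uniqueness of the score.

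**Part (ii).** Let $dP_h=(1+hg)\,dP$, with $g$ bounded and of mean zero. Apply Lemma A.3 conditionally on $X$, with true law $P_h$ and estimate $P$. By (16) and (17),

$$|\Psi_{P_h}(w)-\mathbb E_{P_h}\varphi|=O\big(L^2h^2+|h|\,P(e(X)\notin\mathcal C)\big),$$

where the implied constant does not depend on $\mathcal C$. As $\mathcal C$ is arbitrary, the left side is $o(h)$. Also $\mathbb E_P\varphi=\Psi_P(w)$ by (3) and (5). The pathwise derivative is therefore $\mathbb E_P[\varphi g]$.

By (9), $\varphi\in L^2(P)$. Bounded mean-zero functions are dense in $L_0^2(P)$, so $\varphi-\Psi(w)$ is the efficient influence function.

**Part (iii).** We have $\mathrm{Rem}\ge\mathbb E[\Delta^2+\delta^2]$. Thus (18) shows that $\hat\varphi-\varphi\to0$ in probability, jointly over the training data and a new observation. The square-integrable envelope in (9) then gives $\|\hat\varphi-\varphi\|_{L^2(P)}=o_P(1)$.

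On a fold with empirical measure $\mathbb P_n$,

$$\mathbb P_n\hat\varphi-\Psi=(\mathbb P_n-P)\varphi+(\mathbb P_n-P)(\hat\varphi-\varphi)+(P\hat\varphi-\Psi).$$

The second term is $o_P(n^{-1/2})$ by Chebyshev's inequality given the training data. The third is $o_P(n^{-1/2})$ by (i). Averaging over folds shows that $\hat\Psi$ is asymptotically linear with the efficient influence function. Such an estimator is regular and efficient (van der Vaart, 1998, Lemma 25.23). Consistency of the sample variance follows from the $L^2$ convergence and the law of large numbers.

**Part (iv).** By (16) and the Cauchy–Schwarz inequality,

$$\mathbb E\min(\delta,d^2)\le L^2\|\delta\|_{L^2}^2+\|\delta\|_{L^2}\,P(e(X)\notin\mathcal C)^{1/2}.$$

This proves (a) and (c), once we check that $\mathcal W$ is empty for $K=2$. In that case, each $v^k$ is a positive multiple of $(\theta_ke_1,e_2)$, with a constant $\theta_k\in\{1/\Gamma,1,\Gamma\}$. So $N(e)$ is a constant matrix with rows and columns scaled by positive functions, and each minor vanishes everywhere or nowhere. The remaining members of $\mathcal Q$ are $\pm(u_a-\ell_a)$, which never vanish.

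For (b), use the coordinates $e_1,\dots,e_{K-1}$. Each $q\in\mathcal Q$ is a polynomial divided by a polynomial that is positive on the closed simplex. Let $\mathcal R$ contain the numerators and all their nonzero partial derivatives of every order. Outside the null set where one of these vanishes, put

$$\rho(e)=\min\Big\{1,\ \min_{p\in\mathcal R,\,i}\frac{|p(e)|}{|\partial_ip(e)|}\Big\}.$$

On almost every line in direction $i$, we have $\partial_ip/p=\sum_j(e_i-x_j)^{-1}$, where the $x_j$ are the complex roots of $p$ on that line. If this has modulus at least $1/s$, then $e_i$ is within $s\deg p$ of a root. Fubini's theorem and the bounded density give $P(\rho(e(X))\le s)=O(s)$.

By definition of $\rho$, derivatives of order $j$ of a numerator $p$ are at most $\rho^{-j}|p(e)|$ in modulus. Taylor's formula gives $|p(\hat e)/p(e)-1|\le\exp(K\delta/\rho)-1$. Hence $d\le C\delta/\rho$ when $\delta\le\rho/(4K)$, and in all cases $\min(\delta,d^2)\le C\min(\delta,\delta^2/\rho^2)$. With $\bar\delta=\|\delta\|_{L^\infty}$,

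$$\mathbb E\min(\delta,d^2)\le C\int_0^{\bar\delta}P\big(\rho\le\bar\delta/\sqrt s\big)\,ds=O(\bar\delta^{3/2})=o_P(n^{-1/2}).\qquad∎$$

### A.6 Non-differentiability (Proposition 4.5)

Keep the outcome law fixed and let $e_h=e+h(1,-1,0)$. This path has a bounded score. For small $h$, the admissible types are the six of Section 5. At $h=0$, equal type weights are optimal by concavity and symmetry of (11). The six vectors span $\mathbb R^3$, so these weights extend to a smooth path $\nu(h)\in\mathcal N(e_h)$.

In each arm, fix an order of the types that sorts $v_a^k$ increasingly at $h=0$. Assign outcomes to types in that order, largest first. The function $T=T_a$ is continuously differentiable on $(0,1)$. So the resulting value is a differentiable lower bound on $S$ along the path, with equality at $h=0$.

Let $k$ and $k'$ be the two admissible types whose free arm is 3. They tie in arm 3 at $h=0$, so either order is allowed. Let $\sigma,\sigma'$ be their probabilities given $A=3$, and let $s$ be that of the preceding types. The two lower bounds differ by

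$$e_3\Big(\frac1{v_3^k}-\frac1{v_3^{k'}}\Big)\big[T(s+\sigma)+T(s+\sigma')-T(s)-T(s+\sigma+\sigma')\big].$$

The bracket has a positive limit because $T$ is strictly concave. Up to sign, $v_3^k-v_3^{k'}=(u-\ell)(1/3+h)-(u-\ell)(1/3-h)$, whose derivative at zero is

$$18\Gamma\big[(2+\Gamma)^{-2}-(1+2\Gamma)^{-2}\big]>0.$$

Thus two differentiable lower bounds touch $S$ at $h=0$ with different slopes, and $S$ is not differentiable there. ∎

### A.7 Learning and improvement (Theorem 4.6 and Corollary 4.7)

Condition on the nuisance estimates and on $\Pi_\eta$. By (9), all scores are bounded by $C$. Hoeffding's inequality, a union bound and Theorem 4.4(i) give the uniform error bound $b_n$.

Every law in $\mathcal P(\Gamma)$ has $|Y[a]|\le B$ almost surely, because the true propensities are positive. Hence

$$|\Psi(w)-\Psi(w')|\le B\,\mathbb E\|w(X)-w'(X)\|_1.$$

Given $\pi\in\Pi$, choose $\pi'\in\Pi_\eta$ within distance $\eta$. Then

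$$\Psi(\hat\pi)\le\hat\Psi(\hat\pi)+b_n\le\hat\Psi(\pi')+b_n\le\Psi(\pi)+2b_n+B\eta.$$

This proves Theorem 4.6.

For the corollary, apply Proposition 4.1, Theorem 4.4 and the same union bound to $w=\pi-\pi_0\in[-1,1]^K$. On the resulting event, $V(\pi)-V(\pi_0)\le\hat\Psi(\pi-\pi_0)+b_n$ for all $\pi\in\Pi_\eta$. ∎
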